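# Proximity Iterations and Nearest Fixed Points: Inscribed Zonotopes and OSCAR Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Micchelli, Shen and Xu observed that, when $\varphi$ is the $\ell^1$ norm, the iteration $x^{k+1}=(I-\mathrm{prox}_{\varphi/\lambda})(x^k+a)$ converges to a fixed point nearest to $x^0$ in every $\ell^p$ distance. We ask which convex functions have this property for all $a$, $x^0$ and $\lambda>0$.

For $p=2$, a polyhedral function has it exactly when, up to a translation and an affine term, it is an orthogonal sum of functions of one variable and a function $\|B\cdot\|_1$ whose zonotope $B^t[-1,1]^n$ is inscribed in a sphere. For any single $p\in(1,\infty)$ other than $2$, we classify all norms having the property. They are the sums, over disjoint groups of coordinates, of OSCAR norms and the planar norms $\alpha|z_1-z_2|+\alpha'|z_1+z_2|$. For $1<p<\infty$, the total variation of a connected weighted graph has the property only when the graph is complete with equal weights.

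We also consider the fixed point algorithm of the same authors for $\|B\cdot\|_1$, started at zero, without averaging and with $\lambda\|B\|_2^2\le1$. It finds the fixed point of least norm when the rows of $B$ come from a root system. It can fail to do so for the image gradient.

## 1 Introduction

An iterative method for a convex problem with many solutions selects one of them, and it is usually hard to say which. The simplest possible answer is the solution nearest to the initial vector. We study when this answer is correct for the iteration

$$x^{k+1}=(I-\mathrm{prox}_{\frac1\lambda\varphi})(x^k+a),\qquad k=0,1,\dots,\tag{1}$$

where $\varphi:\mathbb R^m\to\mathbb R$ is convex, $a\in\mathbb R^m$ and $\lambda>0$. Its fixed points form the set $\frac1\lambda\partial\varphi(a)$. After scaling, (1) is the proximal point algorithm [11] for $\varphi^*-\langle a,\cdot\rangle$. It is also the multiplier update in Bregman iteration for denoising [10]. For a polyhedral norm, it is the projected gradient method for a linear program over the dual ball.

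Micchelli, Shen and Xu [9] reached (1) by replacing the affine map in their fixed point algorithm FP²O with a shift. They computed the limit for the $\ell^1$ norm in their Proposition 3.10, and remarked that

$$\lim_{k\to\infty}x^k\in\operatorname{argmin}\Big\{\|x-x^0\|_p:\ x\in\tfrac1\lambda\partial\varphi(a)\Big\}\tag{2}$$

for $1\le p<\infty$. Their Proposition 3.11 states the same formula for the $\ell^2$ norm. This raises the question of how large a class of functions obeys (2).

The general results known to us concern $p=2$ and are sufficient conditions. The proximal point algorithm selects the nearest solution when the solution set is affine, and it does so asymptotically as the step tends to infinity [1]. For a linear program, one sufficiently large step gives the nearest solution [8]. We know of no earlier characterization of the functions for which every step size works.

We give such a characterization, and make it explicit in two cases: polyhedral functions when $p=2$, and polyhedral or positively homogeneous functions when $1<p<\infty$, $p\ne2$. The first case leads to the inscribed zonotopes, which Manecke and Sanyal [7] studied in connection with reflection groups. The second leads to the OSCAR norms

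$$\beta\sum_i|z_i|+\gamma\sum_{i<j}\max(|z_i|,|z_j|),\qquad\beta,\gamma\ge0,\tag{3}$$

which Bondell and Reich [2] introduced for regression. Thus (2) extends well beyond separable functions, but for $p\ne2$ the extension stops at a short list of norms.

Three earlier ideas enter the proofs. We factor a proximity operator in the manner of Yu [13]. We pass from planar faces of a zonotope to a root system, as Winter did [12]. We also use polytopes whose nearest points do not depend on $p$. These go back to Fujishige [3], and Kruglyak and Setterqvist [6] characterized them in terms of simultaneous minimality. We prove the versions that we need.

Section 2 gives a criterion for (2) with $p=2$ that applies to every convex function. Sections 3 and 4 contain the two classifications, and Section 5 specializes them to total variation. Section 6 treats FP²O itself, and Section 7 records what remains open.

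## 2 The Shifted Iteration and Nearest Points

In this section we turn (2), for $p=2$, into a condition on subgradients. All convex functions are real-valued on $\mathbb R^m$. A convex function is *polyhedral* if it is a maximum of finitely many affine functions. We write $P_F$ for the Euclidean projection onto a nonempty compact convex set $F$. If $h$ is the support function of $F$, then

$$P_F(w+u)=w\quad\text{if and only if}\quad w\in\partial h(u).\tag{4}$$

**Definition 2.1** *A convex function $\varphi$ has property $(N_p)$ if (2) holds for all $a,x^0\in\mathbb R^m$ and all $\lambda>0$.*

We work with $y^k:=\lambda x^k$ and write (1) as $y^{k+1}=T_\lambda y^k$. The optimality condition for the proximity operator gives

$$T_\lambda y=g\quad\text{if and only if}\quad g\in\partial\varphi(z)\ \text{ and }\ y=g+\lambda(z-a)\ \text{ for some }z.\tag{5}$$

The map $T_\lambda$ is firmly nonexpansive, with fixed point set $F:=\partial\varphi(a)$. Its iterates from $y$ therefore converge to a point $L_\lambda y\in F$ [9, Proposition 3.9]. Property $(N_p)$ says that $L_\lambda y$ is always an $\ell^p$-nearest point of $F$ to $y$. The following fact is classical.

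**Lemma 2.2** *If $\varphi$ is convex, then $L_\lambda y\to P_Fy$ as $\lambda\to\infty$.*

Proof: Let $g_\lambda:=T_\lambda y$, and let $z_\lambda$ be as in (5). Monotonicity of $\partial\varphi$ gives $\langle y-g_\lambda,g_\lambda-f\rangle\ge0$ for $f\in F$. Hence $g_\lambda$ is bounded and $z_\lambda\to a$. Every cluster point of $g_\lambda$ lies in $F$ and satisfies the same inequality, so it equals $P_Fy$. Finally, nonexpansivity gives $\|L_\lambda y-P_Fy\|_2\le\|g_\lambda-P_Fy\|_2$. $\square$

**Proposition 2.3** *If $\varphi$ is convex, then the following are equivalent, where $F=\partial\varphi(a)$.*

1. *$\varphi$ has $(N_2)$.*
2. *$P_F\circ T_\lambda=P_F$ for all $a$ and $\lambda$.*
3. *For all $a,z$ and $g\in\partial\varphi(z)$, the point $P_Fg$ maximizes $\langle z-a,\cdot\rangle$ over $F$.*

Proof: Since $L_\lambda\circ T_\lambda=L_\lambda$, the first statement implies the second. Under the second, $P_Fy^k$ is constant, so the limit, which lies in $F$, is $P_Fy^0$.

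By (5), the second statement says that $w:=P_Fg$ satisfies

$$\langle g-w,f-w\rangle+\lambda\langle z-a,f-w\rangle\le0,\qquad f\in F,\ \lambda>0,$$

whenever $g\in\partial\varphi(z)$. The first term is never positive. The inequality therefore holds for all $\lambda$ exactly when $\langle z-a,f-w\rangle\le0$. $\square$

The third condition is preserved by adding an affine function, by translating the argument, and by summing functions that act on mutually orthogonal subspaces.

**Example 2.4** Every convex function of one variable has $(N_2)$. Indeed, if $z>a$, then $g\ge\max F$, and so $P_Fg=\max F$. The case $z<a$ is symmetric.

**Example 2.5** The $\ell^2$ norm has $(N_2)$. For $a\ne0$ the fixed point is unique, and for $a=0$ we have $T_\lambda=P_F$. Hence a sum of $\ell^2$ norms over disjoint groups of coordinates also has $(N_2)$.

## 3 Polyhedral Functions and the Euclidean Distance

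In this section we find all polyhedral functions with $(N_2)$. We first construct examples and then show that there are no others.

### 3.1 Inscribed Matrices

Let $B$ be an $n\times m$ matrix whose rows $b_1,\dots,b_n$ are nonzero and pairwise nonparallel. We allow $n=0$. With $\operatorname{sign}0:=0$, put

$$Z(B):=B^t[-1,1]^n,\qquad\rho_B(z):=B^t\operatorname{sign}(Bz).$$

The zonotope $Z(B)$ has support function $\|B\cdot\|_1$. Its vertices are the vectors $\rho_B(z)$ for which $Bz$ has no zero entry.

**Definition 3.1** *Such a matrix $B$ is inscribed, with radius $R$, if every vertex of $Z(B)$ has Euclidean norm $R$.*

Suppose that $z$ lies on $b_i^\perp$ and on no other $b_j^\perp$. The gradients of $\|B\cdot\|_1$ on the two sides of $b_i^\perp$ near $z$ are $\rho_B(z)\pm b_i$. Any two regions of the hyperplane arrangement are joined by a sequence of such crossings. Consequently, $B$ is inscribed if and only if

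$$\langle b_i,\rho_B(z)\rangle=0\quad\text{whenever $z$ lies on $b_i^\perp$ and on no other $b_j^\perp$}.\tag{6}$$

See [7] for related descriptions.

**Example 3.2** Call $B$ a *root matrix* if the set $\{\pm b_1,\dots,\pm b_n\}$ is invariant under the reflection in every $b_i^\perp$. This reflection then fixes $\rho_B(z)$ for $z\in b_i^\perp$, so (6) holds. Thus root matrices are inscribed. Every centrally symmetric polygon with its vertices on a circle gives another example, and further ones come from restrictions of reflection arrangements [7].

**Lemma 3.3** *Suppose that the gradient of $\psi(z):=\|Bz-c\|_1$ has norm $R$ wherever $Bz-c$ has no zero entry. Given $a$, let $B_a$ consist of the rows with $\langle b_i,a\rangle=c_i$, and let $w:=B^t\operatorname{sign}(Ba-c)$. Then $\partial\psi(a)=w+Z(B_a)$, $B_aw=0$, and $B_a$ is inscribed with radius $(R^2-\|w\|_2^2)^{1/2}$.*

Proof: The first assertion is the chain rule. If $B_az$ has no zero entry and $\varepsilon>0$ is small, the gradients at $a\pm\varepsilon z$ are $w\pm\rho_{B_a}(z)$. Both have norm $R$. Hence $\langle w,\rho_{B_a}(z)\rangle=0$ and $\|\rho_{B_a}(z)\|_2^2=R^2-\|w\|_2^2$. The vertices of $Z(B_a)$ span the row space of $B_a$, so $B_aw=0$. $\square$

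**Proposition 3.4** *If $B$ is inscribed, then $\varphi:=\|B\cdot\|_1$ has $(N_2)$.*

Proof: Fix $a$ and apply Lemma 3.3 with $c=0$. Put

$$Z:=Z(B),\qquad Z_a:=Z(B_a),\qquad\varphi_1:=\|B_a\cdot\|_1,\qquad\varphi_2:=\varphi-\varphi_1.$$

Let $b$ be a row of $B_a$, and let $z'\in b^\perp$ lie on no other hyperplane of the arrangement. Condition (6), for both $B$ and $B_a$, gives $\langle b,\nabla\varphi_2(z')\rangle=0$. Hence $\varphi_2(z'+tb)\ge\varphi_2(z')$ for all $t$. By continuity this holds for every $z'\in b^\perp$. The subgradient inequality at $z=z'+tb$ now yields

$$\langle b,z\rangle\langle b,g\rangle\ge0\qquad\text{for all $z$ and all }g\in\partial\varphi_2(z).\tag{7}$$

Given $y$, define

$$f:=P_{Z_a}y,\qquad u:=y-f,\qquad z:=\mathrm{prox}_{\varphi_2}u,\qquad g:=u-z\in\partial\varphi_2(z).$$

By (7), each of $\langle b,z\rangle$ and $\langle b,g\rangle$ is zero or has the sign of $\langle b,u\rangle$. This holds for every row of $B_a$, so

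$$f\in\partial\varphi_1(u)\subseteq\partial\varphi_1(z)\cap\partial\varphi_1(g).$$

We obtain $f+g\in\partial\varphi(z)$, and (4) gives $P_Zy=f+g$. Since $f\in\partial\varphi_1(g)$, (4) also gives $P_{Z_a}(f+g)=f$. Therefore $P_{Z_a}\circ P_Z=P_{Z_a}$.

By (4) and (5), $T_\lambda y=P_Z(y+\lambda a)$. Both $a$ and $w$ are orthogonal to $Z_a$, and $F=w+Z_a$. It follows that

$$P_FT_\lambda y=w+P_{Z_a}(y+\lambda a)=w+P_{Z_a}y=P_Fy.$$

Proposition 2.3 completes the proof. $\square$

### 3.2 The Classification

**Theorem 3.5** *A polyhedral convex function $\varphi$ has $(N_2)$ if and only if*

$$\varphi(z)=\ell(z)+\|B(z-z_0)\|_1+\sum_jh_j(\langle\nu_j,z\rangle),\tag{8}$$

*where $\ell$ is affine, $z_0\in\mathbb R^m$, $B$ is inscribed, the $\nu_j$ are orthonormal vectors in the null space of $B$, and the $h_j$ are polyhedral convex functions on $\mathbb R$.*

Proof: Sufficiency follows from Proposition 3.4, Example 2.4 and the remark preceding that example. We prove necessity in three steps.

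*Step 1: $\varphi$ is a sum of absolute values and an affine function.* Call $a$ a *crease point* if $\partial\varphi(a)$ is a segment $[g_-,g_+]$ with $g_-\ne g_+$. Near such a point, $\varphi(z)=\varphi(a)+\max_\pm\langle g_\pm,z-a\rangle$. Let $\nu$ be the unit vector along $g_+-g_-$, and put $\Pi:=a+\nu^\perp$ and $\sigma_\pm:=\langle\nu,g_\pm\rangle$. Proposition 2.3 shows that, for every $z\in\mathbb R^m$ and $g\in\partial\varphi(z)$,

$$\langle\nu,g\rangle\ge\sigma_+\ \text{ if }\langle\nu,z-a\rangle>0,\qquad\langle\nu,g\rangle\le\sigma_-\ \text{ if }\langle\nu,z-a\rangle<0.\tag{9}$$

Thus $\varphi$ is nondifferentiable on all of $\Pi$. Any other crease point on $\Pi$ therefore has the same hyperplane, and by (9) its slopes satisfy $\sigma'_+\ge\sigma_+$ and $\sigma'_-\le\sigma_-$. Exchanging the two points gives equality.

Only finitely many such hyperplanes occur. Write them as $\Pi_i=\{z:\langle b_i,z\rangle=c_i\}$, where $b_i$ is the corresponding vector $\frac12(\sigma_+-\sigma_-)\nu$. The function $\varphi-\sum_i|\langle b_i,\cdot\rangle-c_i|$ is locally affine wherever $\dim\partial\varphi\le1$. The other points lie in finitely many affine subspaces of codimension two, whose complement is connected and dense. So this function is affine, and we subtract it.

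We now have $\varphi(z)=\|Bz-c\|_1$, where $B$ may have parallel rows. Since the slopes $\sigma_\pm$ are constant along each hyperplane, there are numbers $d_i$ with

$$\langle b_i,B^t\operatorname{sign}(Bz-c)\rangle=d_i\quad\text{whenever $z$ lies on $\Pi_i$ and on no other $\Pi_j$}.\tag{10}$$

*Step 2: parallel hyperplanes split off.* Suppose that at least two of the hyperplanes have unit normal $\nu$, and choose two consecutive ones. Join them by a segment parallel to $\nu$. After translating it far in a generic direction of $\nu^\perp$, the segment meets no other hyperplane. Then $\varphi$ is affine on it, so $\sigma_+$ for the lower hyperplane equals $\sigma_-$ for the upper one.

By (9), $\langle\nu,\nabla\varphi\rangle$ is constant in the slab between them. Every nonparallel $\Pi_l$ crosses this slab, and the gradient jumps by $2b_l$ across it. Hence $b_l\perp\nu$. The hyperplanes with normal $\nu$ thus contribute a term $h(\langle\nu,z\rangle)$ as in (8). We remove all such terms. The remaining rows are pairwise nonparallel and still satisfy (10).

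*Step 3: the remaining matrix is inscribed and its hyperplanes meet.* Let $z\in\Pi_i$, and let $u$ lie on $b_i^\perp$ and on no other $b_j^\perp$. Evaluating (10) at $z\pm tu$ for large $t$ gives

$$d_i=\langle b_i,\rho_B(u)\rangle=-d_i.$$

Thus $d_i=0$, and $B$ is inscribed by (6). Let $R$ be its radius.

By (10), the norm of the gradient of $\psi(z):=\|Bz-c\|_1$ does not change across any hyperplane. It equals $R$ far out in a generic direction, so it equals $R$ in every region. Apply Lemma 3.3 at a minimizer $z_0$ of $\psi$. The relations $0\in w+Z(B_{z_0})$ and $B_{z_0}w=0$ force $w=0$. So a vertex $f$ of $Z(B_{z_0})$ has norm $R$.

If some row $b_j$ were missing from $B_{z_0}$, both $f+b_j$ and $f-b_j$ would belong to $Z(B)$. One of them has norm greater than $R$, which is impossible. Therefore $Bz_0=c$. $\square$

**Corollary 3.6** *A polyhedral seminorm has $(N_2)$ if and only if it equals $\|B\cdot\|_1$ for an inscribed matrix $B$.*

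Proof: By homogeneity, all hyperplanes in Step 1 pass through the origin, so no two are parallel. The affine term vanishes because $\varphi$ is even and $\varphi(0)=0$. $\square$

The rows of $B$ are half the jumps of the gradient, so the seminorm determines them up to sign and order.

## 4 The $\ell^p$ Distance

We now turn to $p\neq2$. Let $e_1,\dots,e_m$ be the standard basis. We call a direction *elementary* if it is parallel to some $e_i$, or to some $e_i\pm e_j$ with $i\ne j$.

### 4.1 Reduction to the Euclidean Distance

The next lemma is a single-exponent version of the characterization in [6].

**Lemma 4.1** *Let $F$ be nonempty, compact and convex, and let $1<p<\infty$, $p\ne2$. Then $P_Fy$ is an $\ell^p$-nearest point of $F$ for every $y$ if and only if $F$ is a polytope whose edges have elementary directions. In that case $P_Fy$ is also $\ell^q$-nearest for all $1\le q\le\infty$.*

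Proof: For $t>0$, let $u^{[t]}$ be the vector with entries $\operatorname{sign}(u_i)|u_i|^t$. A point $w\in F$ is $\ell^p$-nearest to $w+u$ exactly when $u^{[p-1]}$ lies in the normal cone of $F$ at $w$.

Suppose that $P_F$ gives $\ell^p$-nearest points. These points are unique, so a normal cone contains $u$ if and only if it contains $u^{[p-1]}$. It then contains $u^{[t]}$ for $t=(p-1)^k$, $k\in\mathbb Z$. These exponents are unbounded.

Call $u$ *regular* if its entries have distinct nonzero moduli. Let $w$ maximize $\langle u,\cdot\rangle$ over $F$ for a regular $u$, and let $f\in F\setminus\{w\}$. Among the indices with $f_i\ne w_i$, choose the one with the largest $|u_i|$. Dividing $\langle u^{[t]},w-f\rangle\ge0$ by $|u_i|^t$ and letting $t\to\infty$ gives $\operatorname{sign}(u_i)(w_i-f_i)>0$.

Thus $w$ is the unique lexicographic maximum of $F$ for the signs and the ordering given by $u$. At most $2^mm!$ such points occur. Regular vectors are dense, so $F$ is the convex hull of these points. The normal cone of an edge has dimension $m-1$ and contains no regular vector. It therefore lies in one of the hyperplanes $u_i=0$ or $u_i=\pm u_j$, and the edge is elementary.

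Conversely, if $r$ is elementary, then $\langle u,r\rangle$ and $\langle u^{[t]},r\rangle$ have the same sign. A vertex maximizes a linear function exactly when no edge leaving it increases that function. So on a polytope with elementary edges, $u$ and $u^{[t]}$ are maximized on the same face. Taking $u=y-P_Fy$ and $t=q-1$ proves the claim for $1<q<\infty$. The cases $q=1,\infty$ follow by continuity in $q$. $\square$

**Proposition 4.2** *Let $1<p<\infty$, $p\ne2$. A convex function has $(N_p)$ if and only if it has $(N_2)$ and all its subdifferentials are polytopes with elementary edges. It then has $(N_q)$ for all $1\le q\le\infty$.*

Proof: Under $(N_p)$, the point $L_\lambda y$ is the unique $\ell^p$-nearest point of $F$, so it does not depend on $\lambda$. By Lemma 2.2 it equals $P_Fy$. The remaining assertions follow from Lemma 4.1. $\square$

### 4.2 The Classification

**Lemma 4.3** *If $B$ is inscribed and its rows have elementary directions, then $B$ is a root matrix.*

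Proof: The reflection in $b_i^\perp$ fixes every row orthogonal to $b_i$. It therefore suffices to consider a plane spanned by two nonorthogonal rows. By Lemma 3.3, with $a$ generic in the orthogonal complement of this plane, the $k$ rows in the plane form an inscribed matrix. Let $R$ be its radius, and order its rows cyclically by direction.

Their zonotope is a $2k$-gon inscribed in a circle. Let the edge parallel to $b_i$ subtend the angle $2\theta_i$ at the center. Then

$$\|b_i\|_2=R\sin\theta_i,\qquad\theta_1+\dots+\theta_k=\frac\pi2,$$

and the angle between consecutive lines is $\theta_i+\theta_{i+1}$, with indices modulo $k$. If $k=2$, the rows are orthogonal. So $k\ge3$, and all these angles are less than $\pi/2$.

The family of elementary lines is invariant under its own reflections, and the angles within it are $\pi/2$, $\pi/3$ or $\pi/4$. Hence our plane contains three or four elementary lines, equally spaced. Omitting one would leave a gap of at least $\pi/2$, so each of them carries a row. It follows that $\theta_i+\theta_{i+1}$ is constant, and so $\|b_{i+2}\|_2=\|b_i\|_2$. The reflection in $b_i^\perp$ therefore sends $b_{i+l}$ to $\pm b_{i-l}$. $\square$

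**Theorem 4.4** *Let $1<p<\infty$, $p\ne2$, and let $\varphi$ be a convex function that is positively homogeneous or polyhedral. Then $\varphi$ has $(N_p)$ if and only if, up to an affine term, a translation and sign changes of coordinates, it is a sum of functions on disjoint groups of coordinates, each of one of the forms*

- *(a) $h(z_1)$;*
- *(b) $h(z_1-z_2)+\tilde h(z_1+z_2)$;*
- *(c) $\alpha\sum_{i<j}|z_i-z_j|$;*
- *(d) $\beta\sum_i|z_i|+\gamma\sum_{i<j}\max(|z_i|,|z_j|)$.*

*Here $h,\tilde h$ are polyhedral convex functions on $\mathbb R$, and $\alpha,\beta,\gamma\ge0$. All these functions have $(N_q)$ for $1\le q\le\infty$.*

Proof: Since $2\max(|s|,|t|)=|s-t|+|s+t|$, the functions (c) and (d) equal $\|B\cdot\|_1$ for root matrices $B$. Every listed sum thus has the form (8), and its subdifferentials are sums of elementary segments. Theorem 3.5 and Proposition 4.2 give sufficiency.

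Conversely, assume $(N_p)$. If $\varphi$ is positively homogeneous, it is the support function of $\partial\varphi(0)$, which is a polytope by Proposition 4.2. So in both cases $\varphi$ is polyhedral and has the form (8). We absorb every affine $h_j$ into $\ell$. Each $b_i$ and each $\nu_j$ is then the direction of a subdifferential that is a segment, and so it is elementary. Append the $\nu_j$ to $B$ as rows. The enlarged matrix is inscribed, and Lemma 4.3 shows that it is a root matrix.

Join the coordinates $i$ and $j$ when some row is parallel to $e_i\pm e_j$, and consider one connected component. A single coordinate gives (a). Otherwise, change signs of coordinates so that the rows along a spanning tree are parallel to differences $e_i-e_j$. Their reflections generate all permutations of the component. Its rows therefore define a function

$$\alpha\sum_{i<j}|z_i-z_j|+\alpha'\sum_{i<j}|z_i+z_j|+\beta\sum_i|z_i|,\qquad\alpha>0,\quad\alpha',\beta\ge0.\tag{11}$$

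If $\beta>0$, then changing the sign of one coordinate is a symmetry, so $\alpha'=\alpha$. If $\alpha'>0$ and there are at least three coordinates, the reflection in $(e_2+e_3)^\perp$ sends $e_1-e_2$ to $e_1+e_3$, and again $\alpha'=\alpha$. Both cases give (d).

In the remaining cases $\beta=0$. With at least three coordinates we have $\alpha'=0$, which gives (c). With two coordinates we obtain (b). Finally, each $\nu_j$ is orthogonal to all other rows, so it can occur only in the components that gave (a) or (b). $\square$

**Corollary 4.5** *Let $1<p<\infty$, $p\ne2$. A norm has $(N_p)$ if and only if it is a sum, over disjoint groups of coordinates, of OSCAR norms (3) and norms $\alpha|z_1-z_2|+\alpha'|z_1+z_2|$ with $\alpha,\alpha'>0$.*

Proof: A norm with $(N_p)$ is polyhedral, so it equals $\|B\cdot\|_1$ by Corollary 3.6. Its components are multiples of $|z_1|$ or functions (11). Those with $\alpha'=\beta=0$ are not norms, and the others have the stated forms. The converse is part of Theorem 4.4. $\square$

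This corollary shows that [9, Proposition 3.11] needs a correction. For the $\ell^2$ norm with $m\ge2$ and $a=0$, formula (2) fails for every $p\in(1,\infty)$ other than $2$. The finite termination stated there also fails in general: when $a\ne0$, each step multiplies the component of $x^k$ orthogonal to $a$ by a positive number. The limit computed in that proposition is correct.

## 5 Total Variation

We next take $\varphi$ to be the total variation $\sum_{\{i,j\}}w_{ij}|z_i-z_j|$ of a graph with positive edge weights.

**Proposition 5.1** *If $1<p<\infty$, then the total variation of a weighted graph has $(N_p)$ if and only if every connected component is a complete graph with equal weights. In particular, the anisotropic total variation of $N\times N$ images does not have $(N_p)$ for any $N\ge2$.*

Proof: Property $(N_p)$ implies $(N_2)$. By Corollary 3.6 and Lemma 4.3, the rows $w_{ij}(e_i-e_j)$ form a root matrix. So exchanging the two ends of any edge preserves the weighted graph. These exchanges generate all permutations of each component. The converse is case (c) of Theorem 4.4. $\square$

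On the smallest image, the iteration can even select the farthest fixed point.

**Example 5.2** Number the pixels of a $2\times2$ image cyclically, so that

$$\varphi(z)=|z_1-z_2|+|z_2-z_3|+|z_3-z_4|+|z_4-z_1|.$$

Take $\lambda=1$, $a=(0,0,1,-1)$ and $x^0=(2,-2,-6,6)$. The fixed points are $(t,-t,2,-2)$ for $0\le t\le2$. For every $1\le p<\infty$, the one nearest to $x^0$ has $t=2$ and the farthest has $t=0$.

At $z=(2,-2,-3,3)$ we have $\nabla\varphi(z)=(0,0,-2,2)$ and $x^0=\nabla\varphi(z)+z-a$. Hence $x^1=(0,0,-2,2)$ by (5). Each step adds $a$ and projects onto $\partial\varphi(0)$. By symmetry and convexity, this set contains $(0,0,s,-s)$ for $|s|\le2$. The next four steps therefore only add $a$, and the iteration stops at $x^5=(0,0,2,-2)$, where $t=0$.

## 6 The Fixed Point Selected by FP²O

We finally return from the shift to the affine map of [9]. To compute the proximity operator of $\mu\|B\cdot\|_1$ at $x$, FP²O seeks a fixed point of

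$$Hv=\operatorname{clip}_c\big(v+B(x-\lambda B^tv)\big),\qquad c:=\mu/\lambda,$$

where $\operatorname{clip}_c$ is the projection onto $[-c,c]^n$. For every fixed point $v$, the vector $x-\lambda B^tv$ is the required proximal point [9, Theorem 3.1]. Thus all fixed points have the same image under $B^t$. We consider the iteration without averaging,

$$v^0=0,\qquad v^{k+1}=Hv^k.\tag{12}$$

For root matrices, it again selects the fixed point nearest to its initial vector. The argument rests on order preservation, an idea familiar from convex clustering with equal weights [4].

**Theorem 6.1** *If $B$ is a root matrix and $0<\lambda\|B\|_2^2\le1$, then for all $x$ and $\mu>0$ the sequence (12) converges to the fixed point of $H$ of least Euclidean norm.*

Proof: Change signs of rows so that they are all positive on a region of the arrangement whose closure $K$ contains $x$. We use two standard facts [5, Chapter 1]. There is a subset of the rows, the simple roots, such that $K=\{z:\langle r,z\rangle\ge0\text{ for all simple }r\}$. For each simple root $r$, the reflection $s_r$ in $r^\perp$ permutes the other rows.

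Put $u^k:=x-\lambda B^tv^k$ and $w^k:=u^0+\dots+u^{k-1}$. We show by induction that $u^k\in K$. Suppose that $u^0,\dots,u^k\in K$. Then $v^j=\operatorname{clip}_c(Bw^j)$ for $j\le k+1$. The entry of $\Delta:=v^{k+1}-v^k$ belonging to the row $b$ is

$$\Delta_b=\min\{\langle b,u^k\rangle,\ (c-\langle b,w^k\rangle)_+\}\ge0.$$

Let $r$ be simple. Pair each row $b\ne r$ having $\langle b,r\rangle>0$ with $b':=s_rb$. Then $\langle b',r\rangle=-\langle b,r\rangle$, and $b-b'$ is a positive multiple of $r$. Hence $\langle b,w^k\rangle\ge\langle b',w^k\rangle$ and $\langle b,u^k\rangle\ge\langle b',u^k\rangle$, which gives

$$\Delta_b-\Delta_{b'}\le\langle b-b',u^k\rangle.$$

Also $\Delta_r\le\langle r,u^k\rangle$. Multiplying these inequalities by $\langle b,r\rangle$ and $\langle r,r\rangle$, respectively, and summing yields $\langle r,B^t\Delta\rangle\le\langle r,B^tBu^k\rangle$. Since $B^tB$ commutes with $s_r$, the vector $r$ is one of its eigenvectors. Therefore

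$$\langle r,u^{k+1}\rangle\ge(1-\lambda\|B\|_2^2)\langle r,u^k\rangle\ge0,$$

which completes the induction.

The entries of $v^k$ are nondecreasing and bounded, so $v^k$ converges to a fixed point $v^\infty$. The set $\operatorname{clip}_c(B\mathbb R^m)$ is a finite union of polyhedra, hence closed. So $v^\infty=\operatorname{clip}_c(Bw)$ for some $w$. Any fixed point $v$ lies in $[-c,c]^n$, and the projection inequality gives

$$\langle v^\infty,v-v^\infty\rangle\ge\langle Bw,v-v^\infty\rangle=0.$$

Thus $\|v\|_2\ge\|v^\infty\|_2$. $\square$

This conclusion does not extend to the image gradient.

**Proposition 6.2** *If $B$ is the first order difference matrix of $N\times N$ images, $0<\lambda\le1/8$ and $\lfloor N/2\rfloor>5/\lambda$, then there are $x$ and $\mu>0$ for which (12) does not converge to the fixed point of least norm.*

Proof: Discard zero rows and index the others by the edges of the grid. Put $Q:=BB^t$ and $M:=I-\lambda Q$. Since $\|B\|_2^2\le8$, we have $0\preceq M\preceq I$. Let $e$ be the horizontal edge in position $\lfloor N/2\rfloor$ of one image row, and let $\delta_e$ be its coordinate vector. Let $r$ be the indicator of all horizontal edges, which is the gradient of a ramp. Define

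$$t:=Q\delta_e-\tfrac15r\in\operatorname{range}B,\qquad x:=\lambda B^tt.$$

Then $t_e=\|t\|_\infty=9/5$ and $Hv=\operatorname{clip}_c(t+M(v-t))$. For $c\ge9/5$, the vector $t$ is a fixed point. It has least norm because it is orthogonal to the null space of $B^t$.

Without clipping, the iterates would be

$$t^k=A_k\delta_e-\tfrac15(I-M^k)r,\qquad A_k:=(I-M^k)Q,$$

and $t^k\to t$. We have $0\preceq A_k\preceq Q$. For $e'\ne e$, the quadratic form of $Q$ is at most $6$ on $\delta_e\pm\delta_{e'}$, so polarization gives $|(A_k)_{e'e}|\le3/2$.

On horizontal fields that are the same in all image rows, $M$ acts as the tridiagonal matrix $(\lambda,1-2\lambda,\lambda)$ of order $N-1$. Hence the entries of $(I-M^k)r$ lie in $[0,1]$, and the entry at $e$ vanishes for $k<\lfloor N/2\rfloor$. It follows that

$$|t^k_{e'}|\le\tfrac{17}{10}\quad(e'\ne e),\qquad t^k_e\ge-\tfrac15\qquad\text{for all }k.$$

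Moreover, $\|M^kQ\|_2\le1/(\lambda(k+1))$. Taking $k=\lfloor N/2\rfloor-1$ shows that $c_0:=\max_kt^k_e>9/5$.

As $c\uparrow c_0$, the iterates $v^k$ tend to $t^k$ uniformly in $k$. For any finite number of steps this follows from continuity. For later steps it follows because $t^k\to t$ and neither sequence increases its distance from $t$.

Choose $c$ slightly below $c_0$ and put $\mu=\lambda c$. Clipping then occurs only at $e$ and only from above. It occurs at least once, since otherwise $v^k=t^k$ would exceed $c$. Let $\omega$ be a circulation around one grid square with $\omega_e=1$, so that $B^t\omega=0$. The number $\langle\omega,v^k\rangle$ starts at zero, decreases at every clipping, and is otherwise unchanged. Since $\langle\omega,t\rangle=0$, the sequence cannot converge to $t$. $\square$

## 7 Concluding Remarks

We have determined the range of the limit formula (2) among polyhedral convex functions for all $1<p<\infty$, and among all norms when in addition $p\ne2$. For polyhedral norms and the Euclidean distance, the formula characterizes the inscribed zonotopes. For the other exponents, the only norms beyond $\ell^1$ are sums of OSCAR norms and members of one planar family.

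Our necessity results use arbitrary initial vectors, as does the formula in [9], and they do not cover $p=1$. For nonpolyhedral functions and $p=2$, we have the criterion of Proposition 2.3 but no list. An enumeration of the matrices in Theorem 3.5 amounts to the classification of inscribed zonotopes considered in [7]. Finally, we do not claim that the hypothesis on $B$ in Theorem 6.1 is necessary.
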